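# On the rectangular knapsack problem: what sorting alone can achieve

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rectangular knapsack problem with $m$ objectives asks for $k$ out of $n$ items that maximize a product of $m$ linear profits. For $m=2$, the algorithms of Schulze et al. build a few candidates from the sorted orders of the items and keep the best one. We ask how well any algorithm of this kind can do. For fixed $m$ and lists whose length is independent of $n$, the best approximation ratio tends, as $k\to\infty$, to $m^m/(\lceil m/2\rceil^{\lceil m/2\rceil}\lfloor m/2\rfloor^{\lfloor m/2\rfloor})\le 2^m$. The direct extension of their method only reaches $m^m$. If $k\ge C(\varepsilon)\,m\ln m$, the orders alone even determine $m^{O_\varepsilon(m)}$ solutions that form a $(2+\varepsilon)$-approximate Pareto set for all profits consistent with the orders. Conversely, for every fixed $\lambda>2$, large $m$ and $k\ge m$, the ratio $\lambda^m$ requires $m^{\Omega(m)}$ candidates in the worst case.

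**Keywords** Rectangular knapsack problem · Approximation algorithm · Ordinal information · Approximate Pareto set · Hypervolume

## 1 Introduction

Consider $n$ items, a capacity $k$ with $2\le k<n$, and $m\ge2$ nonzero profit vectors $p^1,\dots,p^m\in\mathbb R^n_{\ge0}$. The *rectangular knapsack problem* is

$$
\max\ f(x)=\prod_{j=1}^m p^j(x)\qquad\text{s.t.}\quad \sum_{i=1}^n x_i\le k,\quad x\in\{0,1\}^n, \tag{RKP}
$$

where $p^j(x)=\sum_i p^j_ix_i$. It asks for the solution of the cardinality constrained multiobjective knapsack problem that has the largest hypervolume with respect to the origin.

Schulze et al. (2020) introduced RKP for $m=2$ and proposed general $m$ for future work. They obtained the ratio $k^2/(\lceil k/2\rceil\lfloor k/2\rfloor)$, which is $4$ for even $k$ and at most $4.5$. Their algorithms construct all candidate solutions from the two sorted orders, and the numerical profits only decide which candidate is returned. Their refinements raise the number of candidates from $2$ to $k+1$, but the worst case stays the same. Could a better list help, and what happens with more objectives?

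We define a *sorting algorithm* as a deterministic procedure that receives $k$ and $m$ linear orders of the items and returns a list of feasible solutions. Profits are *consistent* if each $p^j$ is non-increasing along order $j$. A list has *ratio* $\rho$ if, for all consistent profits, some member $S$ satisfies $\rho f(S)\ge\mathrm{OPT}$.

A list is a *universal $\alpha$-approximate Pareto set* if, for all consistent profits and every feasible $Y$, some member $S$ satisfies $\alpha\,p^j(S)\ge p^j(Y)$ for all $j$. Such a list has ratio $\alpha^m$. Let

$$
\beta_m:=\frac{m^m}{\lceil m/2\rceil^{\lceil m/2\rceil}\,\lfloor m/2\rfloor^{\lfloor m/2\rfloor}},\qquad\text{so that}\quad \beta_2=4,\quad\beta_3=\tfrac{27}{4},\quad\beta_4=16 .
$$

We prove the following.

1. **The optimal ratio.** For fixed $m$, the best ratio of lists whose length is independent of $n$ tends to $\beta_m$ as $k\to\infty$. Beating $\beta_m$ by a constant factor requires $\Omega(n/k)$ candidates. For $m=2$, the ratio of Schulze et al. is optimal among lists of length independent of $n$, for every $k$ (Theorems 1 and 4).
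2. **The whole Pareto front.** For $k\ge C(\varepsilon)\,m\ln m$, there is a universal $(2+\varepsilon)$-approximate Pareto set of size $m^{O_\varepsilon(m)}$. This size does not depend on $n$, $k$ or the profits. No list of length $o(n/k)$ achieves a constant factor below $2$ (Theorems 1 and 3).
3. **The optimal length.** For fixed $\lambda>2$, large $m$ and $k\ge C(\lambda)\,m\ln m$, the worst-case length needed for ratio $\lambda^m$ is $m^{\Theta(m)}$. There are also absolute constants $c,C>0$ such that, for $C\le\lambda\le\sqrt{\ln m}$ and $k\ge Cm\ln m$, this length lies between $m^{cm/\lambda^2}$ and $m^{Cm(\ln\lambda)/\lambda^2}$ (Theorems 2, 3 and 5).

Section 2 reviews related work. Section 3 gives an example and the lower bounds. The lists are constructed in Sect. 4, and Sect. 5 states some open questions.

## 2 Cardinal and ordinal approximation

When the profits are known, RKP is well understood. For $m=2$, Bökler et al. (2022) proved $\mathcal{NP}$-hardness and gave a fully polynomial time approximation scheme. For fixed $m$, such a scheme follows from the approximation of the multiobjective knapsack problem by Erlebach et al. (2002). Approximate Pareto sets of polynomial size exist very generally for fixed $m$ (Papadimitriou and Yannakakis 2000). These constructions depend on the numerical profits. Our question concerns the information contained in the orders, so one list must serve all consistent profits. Our lower bounds hold regardless of running time.

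In social choice, $f^{1/m}$ is the Nash welfare of a set of public goods (Fain et al. 2018; Garg et al. 2021). The closest ordinal result that we know is by Ebadian et al. (2024). They select one probability distribution over $n$ ranked alternatives and show that the best guarantee for Nash welfare is $\Theta(\log n)$. We allow a list and obtain the constant $2+\varepsilon$. Like them, we use the minimax theorem to pass from a random competitor to all competitors. Lists that serve a whole class of objectives are studied as *portfolios* by Gupta et al. (2023), for classes of norms. Mandal et al. (2019) study the trade-off between communication and approximation for utilitarian welfare.

Several of our tools come from earlier work. Lemma 3(a) adapts maximal lotteries (Fishburn 1984). Sparsifying mixed strategies by sampling is due to Althöfer (1994) and Lipton and Young (1994). Bourneuf et al. (2025) and Charikar et al. (2025) find bounded sets of alternatives such that every other alternative is beaten by one of them for almost half of the voters. We need almost half of the profit in every objective. For the exact constant $\beta_m$ we use the box covering theorem of Bárány and Lehel (1987). Its connection with majority tournaments is developed by Alon et al. (2006) and Pálvölgyi and Gyárfás (2014).

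## 3 Sorting algorithms

We identify sets with their incidence vectors and write $x(P)=\sum_{i\in P}x_i$, so that $Y(P)=|Y\cap P|$. A *prefix* is an initial segment of one of the orders. A vector $p^j$ is consistent exactly if it is a non-negative combination of incidence vectors $\mathbf 1_P$ of prefixes of order $j$. Hence an inequality $x(P)\ge\gamma\,y(P)$ for all prefixes implies $p^j(x)\ge\gamma\,p^j(y)$ for all $j$.

The instances below contain ties and zeros, but this is inessential. Replace $p^j_i$ by $Mp^j_i$ plus the position of $i$ counted from the end of order $j$. This gives distinct positive integers, and the same bounds follow as $M\to\infty$.

### 3.1 Illustrative example

***Example 1*** The candidates of Schulze et al. are unions of prefixes. If $m$ divides $k$, the union of the first $k/m$ items of each order has ratio $m^m$. No list of unions of prefixes does better.

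To see this, take disjoint blocks $B_0,\dots,B_m$ of $k$ items each. Order $j$ starts with $B_j$, followed by $B_0$. Let $p^j$ be $1$ on these two blocks and $0$ elsewhere. A feasible union of prefixes misses $B_0$, so its value is at most $(k/m)^m$, whereas $f(B_0)=k^m$.

For three objectives, this method is therefore limited to the ratio $27$. The same information turns out to suffice for a ratio approaching $6.75$.

### 3.2 Bounds

**Theorem 1** *Let $N=\lfloor n/k\rfloor$. There are orders for which every list of length $L$ has the following properties.*

*(a) Its ratio is at least $\beta_m(1+L/N)^{-m}$.*

*(b) It is not a universal $\alpha$-approximate Pareto set for any $\alpha<2/(1+L/N)$.*

*(c) If $m=2$ and $Lk<N$, its ratio is at least $k^2/(\lceil k/2\rceil\lfloor k/2\rfloor)$.*

***Proof*** Form $N$ blocks of $k$ items and put any remaining items last in all orders. The first $\lceil m/2\rceil$ orders run through the blocks forwards, and the others run backwards.

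The members of the list contain at most $Lk$ items in total. Thus some block $B$ meets every member in at most $Lk/N$ items. In each order, give profit $1$ to all items up to and including $B$, and $0$ to the rest. Then $p^j(B)=k$ for all $j$.

A member of the list has some profit $u$ in all forward objectives and some profit $v$ in all backward objectives. Only items of $B$ count for both, so $u+v\le k(1+L/N)$. This gives (b). The weighted AM–GM inequality yields $u^{\lceil m/2\rceil}v^{\lfloor m/2\rfloor}\le (u+v)^m/\beta_m$, which gives (a). In case (c), $u$ and $v$ are integers with $u+v\le k$. □

The next bound shows that a constant loss per objective requires a long list. It uses profits that are spread over many scales.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $\lambda\ge2$, $\lambda\ln\lambda\le c\ln m$ and $k\ge m$. Then, for some $n$, there are orders for which every list with ratio $\lambda^m$ has at least $m^{cm/\lambda^2}$ members.*

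***Proof*** Let $R=\lceil64\lambda\rceil$ and $a=\lfloor\frac12\log_2m\rfloor$. If $c$ is small enough, then $a\ge8R\ln(2R)$, and in particular $m\ge R^4$.

*The orders.* Let $J$ be a set of $2^a\lfloor m/(R2^a)\rfloor$ *groups*. Label the groups with the strings in $\{0,1\}^a$, using each string equally often. We use one objective for each pair $(g,r)\in J\times\{1,\dots,R\}$. Their number satisfies
$$m':=R|J|\ge m-R\sqrt m\ge(1-1/R)\,m.$$
The remaining objectives give profit $1$ to every item.

A *scenario* is a map $W:J\times\{1,\dots,a\}\to\{1,\dots,R\}$. For every $s\in\{0,1\}^a$ and every scenario $W$, there are $k$ items of type $(s,W)$. Let $\delta(s,g)$ be the length of the longest common initial segment of $s$ and the label of $g$.

The *score* of type $(s,W)$ in objective $(g,r)$ is the largest $t\le\delta(s,g)$ with $W(g,t)=r$, or $0$ if there is no such $t$. Order $(g,r)$ sorts the items by non-increasing score. Let $P_{grt}$ be the prefix of items with score at least $t$.

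*The profits.* Choose a scenario $W$ uniformly at random and set
$$p^{gr}=\sum_{t:\,W(g,t)=r}2^t\,\mathbf 1_{P_{grt}} .$$
Call $W$ *balanced* if each of these sums has at least $a/(2R)$ terms. By the Chernoff bound, a given sum has fewer terms with probability at most $e^{-a/(8R)}\le1/(2R)$. The groups are independent, so $W$ is balanced with probability at least $2^{-|J|}$.

Let $Y$ contain $\lfloor k/2^a\rfloor$ items of type $(s,W)$ for each $s$, and fill it up to $k$ items. If $W(g,t)=r$, then $P_{grt}$ contains type $(s,W)$ for the $2^{a-t}$ strings with $\delta(s,g)\ge t$. Each term of $p^{gr}(Y)$ is therefore at least $2^a\lfloor k/2^a\rfloor\ge k/2$. For balanced $W$ we obtain
$$p^{gr}(Y)\ge\frac{ak}{4R}\qquad\text{for all }g,r. \tag{1}$$

*A fixed candidate.* Fix a feasible set $S$. Let $N_t(g)$ count the items of $S$ whose string $s$ satisfies $\delta(s,g)\ge t$, and put
$$F(g)=\max\Big\{1,\ \max_{1\le t\le a}2^tN_t(g)/k\Big\}.$$

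We use the standard dyadic maximal inequality. For $u\ge1$, call a string of length $t$ *heavy* if it begins the strings of more than $uk2^{-t}$ items of $S$. Minimal heavy strings account for disjoint sets of items, so the sum of $2^{-t}$ over them is at most $1/u$. Thus $F(g)>u$ for at most a fraction $1/u$ of the groups, and
$$\frac1{|J|}\sum_g\ln F(g)\le\int_1^\infty\frac{du}{u^2}=1. \tag{2}$$

The random variables
$$\eta_{gt}=\frac{2^t\,S(P_{g,W(g,t),t})}{kF(g)}$$
are independent and lie in $[0,1]$. An item with string $s$ belongs to $P_{grt}$ for at most $\max\{0,\delta(s,g)-t+1\}$ values of $r$. Therefore
$$\sum_rS(P_{grt})\le\sum_{t'\ge t}N_{t'}(g)\le2^{1-t}kF(g),$$
and so $\mathbb E\,\eta_{gt}\le2/R$.

Put $H=\sum_{g,t}\eta_{gt}$ and $h=a|J|/R$. Since $2^\eta\le1+\eta$ on $[0,1]$, Markov's inequality applied to $2^H$ gives
$$\Pr[H>4h]\le e^{2h}\,16^{-h}\le e^{-3h/4}.$$
By definition, $\sum_{g,r}p^{gr}(S)/F(g)=kH$. If $H\le4h$, then AM–GM and (2) yield
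$$\prod_{g,r}p^{gr}(S)\le\Big(\frac{4e\,ak}{R^2}\Big)^{m'}. \tag{3}$$

*The list.* Suppose that the list has at most $e^{h/2}$ members. Then (3) fails for some member with probability at most $e^{-h/4}<2^{-|J|}$. Hence some balanced scenario satisfies (3) for all members. By (1), the ratio is at least
$$\Big(\frac R{16e}\Big)^{m'}\ge\Big(\frac{R^{1-1/R}}{16e}\Big)^m>\Big(\frac R{64}\Big)^m\ge\lambda^m .$$
Finally, $h/2=am'/(2R^2)\ge c\,m\ln m/\lambda^2$ if $c$ is small enough. □

## 4 Approximation algorithms

Throughout this section, $1/\varepsilon\ge20$ is an integer. We define $T$ *levels* by
$$T=1+\lfloor\log_{1+\varepsilon}(m/\varepsilon)\rfloor,\qquad d_t=\frac{\varepsilon k}{m}(1+\varepsilon)^{t-1}\quad(t=1,\dots,T),$$
so that $d_T\le k<(1+\varepsilon)d_T$. We assume that
$$k\ge mT/\varepsilon. \tag{4}$$
This holds for $k\ge C(\varepsilon)\,m\ln m$, and it implies $d_1\ge T\ge1/\varepsilon$.

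Let $X=\{x\in[0,1]^n:\sum_ix_i=k\}$. For $x\in X$, let $P_{jt}(x)$ be the shortest prefix $P$ of order $j$ with $x(P)\ge d_t$. Put $q=\lceil d_1\rceil$, and let $\mathcal Y$ be the family of all $k$-sets that contain the first $q$ items of every order.

**Lemma 1** *From $x\in X$ and the orders, one can construct a set $\operatorname{rd}(x)\in\mathcal Y$ with $|\operatorname{rd}(x)\cap P|\ge(1-3\varepsilon)\,x(P)$ for every prefix $P$.*

***Proof*** Minimize $\sum_iz_i$ over $z\in[0,1]^n$ subject to $z(P_{jt}(x))\ge(1-2\varepsilon)d_t$ for all $j$ and all $t\ge2$. The point $(1-2\varepsilon)x$ is feasible, and an optimal vertex has at most $m(T-1)$ fractional entries. Round these up and add the first $q$ items of each order. By (4), the resulting set has at most
$$(1-2\varepsilon)k+m(T-1)+\varepsilon k+m\le k$$
items. Fill it up to $k$ items.

If $x(P)<d_2$, the set contains at least $\min\{|P|,q\}\ge x(P)/(1+\varepsilon)$ items of $P$. Otherwise, take the largest $t$ with $d_t\le x(P)$. Then the set contains at least $(1-2\varepsilon)d_t\ge(1-2\varepsilon)x(P)/(1+\varepsilon)$ items of $P$. □

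We compare a point $x\in\operatorname{conv}\mathcal Y$ with a set $Y\in\mathcal Y$ through the numbers
$$\varphi_{jt}(x,Y)=\min\big\{1,\ x(P_{jt}(Y))/d_t\big\}.$$
They do not depend on the profits and are concave in $x$. They are positive, since $x(P_{jt}(Y))\ge q$. For $Z\in\mathcal Y$ we have
$$P_{jt}(Z)\subseteq P_{jt}(Y)\ \Longrightarrow\ \varphi_{jt}(Z,Y)=1. \tag{5}$$

**Lemma 2** *Let $Y\in\mathcal Y$. For every prefix $P$ of order $j$, there is a level $t$ such that*
$$(1+\varepsilon)\,x(P)\ge\varphi_{jt}(x,Y)\,Y(P)\qquad\text{for all }x\in\operatorname{conv}\mathcal Y. \tag{6}$$
*Consequently, for any consistent profits there are probability vectors $\mu_1,\dots,\mu_m\in\mathbb R^T$ such that*
$$(1+\varepsilon)\,p^j(x)\ge p^j(Y)\sum_t\mu_{jt}\,\varphi_{jt}(x,Y)\qquad\text{for all }x\in\operatorname{conv}\mathcal Y. \tag{7}$$

***Proof*** If $Y(P)<d_1$, then $|P|<q$ and $x(P)=Y(P)$, so any level works. Otherwise, take the largest $t$ with $d_t\le Y(P)$. Then $P\supseteq P_{jt}(Y)$ and $Y(P)\le(1+\varepsilon)d_t$, which proves (6).

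Write $p^j=\sum_P\alpha_P\mathbf 1_P$ with $\alpha_P\ge0$. We have $p^j(Y)>0$, because $Y$ contains the first item of order $j$. Let $\mu_{jt}$ be the sum of $\alpha_PY(P)/p^j(Y)$ over the prefixes assigned to level $t$. Summing (6) with the weights $\alpha_P$ gives (7). □

**Lemma 3** *For every $w\in\mathbb R^{m\times T}_{\ge0}$ there are points $x^w,z^w\in\operatorname{conv}\mathcal Y$, and there is a point $z^*\in\operatorname{conv}\mathcal Y$, such that for all $Y\in\mathcal Y$:*

*(a)* $\ \sum_{j,t}w_{jt}\,\varphi_{jt}(x^w,Y)\ge\frac12\sum_{j,t}w_{jt}$,

*(b)* $\ \sum_{j,t}w_{jt}\ln\varphi_{jt}(z^w,Y)\ge-\sum_{j,t}w_{jt}$,

*(c)* $\ \sum_{j,t}1/\varphi_{jt}(z^*,Y)\le(3+2/\varepsilon)\,mT$.

***Proof*** The functions $\varphi_{jt}$, $\ln\varphi_{jt}$ and $-1/\varphi_{jt}$ are continuous and concave in their first argument. By the minimax theorem, it suffices to prove each inequality in expectation for an arbitrary random $Y\in\mathcal Y$, at a point that may depend on its distribution. We take the point $y=\mathbb EY$.

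Let $Z$ be an independent copy of $Y$. By concavity and (5),
$$\varphi_{jt}(y,Y)\ge U:=\Pr\big[\,|P_{jt}(Z)|\le|P_{jt}(Y)|\ \big|\ Y\big].$$
The variable $U$ is a distribution function evaluated at its own random variable, so $\Pr[U\le u]\le u$ for $u\in[0,1]$. Hence $\mathbb EU\ge\frac12$ and $\mathbb E\ln U\ge-1$. This proves (a) and (b).

For (c), fix $j$ and $u>0$. Let $Q$ be the longest prefix of order $j$ with $y(Q)\le u$. Every level with $y(P_{jt}(Y))\le u$ satisfies $d_t\le Y(Q)$. These $d_t$ sum to at most $(1+1/\varepsilon)Y(Q)$, and $\mathbb E\,Y(Q)\le u$. Thus the levels with $y(P_{jt}(Y))\in(u/2,u]$ contribute at most $2(1+1/\varepsilon)$ to the expectation of $\sum_td_t/y(P_{jt}(Y))$.

The $T$ intervals with $u=k,k/2,\dots,k/2^{T-1}$ cover $[d_1,k]$. Now sum over these intervals and over $j$, and use $1/\varphi_{jt}(y,Y)\le1+d_t/y(P_{jt}(Y))$. □

Let $G_d$ be the set of non-negative vectors in $\mathbb R^d$ whose entries are multiples of $\varepsilon/d$ and sum to $1-\varepsilon$. Rounding down shows that every probability vector in $\mathbb R^d$ dominates a member of $G_d$. Moreover, $|G_d|\le\binom{d/\varepsilon}{d}\le(e/\varepsilon)^d$.

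---

**Algorithm 1** Universal approximate Pareto set

**Input:** $m$ orders, capacity $k$, accuracy $\varepsilon$

1. Set $r:=\lceil\varepsilon^{-2}\ln m\rceil$.
2. For all $\nu=(\nu_1,\dots,\nu_m)\in(G_T)^m$ and $\omega\in G_m$, let $x^{\nu,\omega}$ be a point as in Lemma 3(a) for the weights $w_{jt}=\omega_j\nu_{jt}$.
3. For all $\nu\in(G_T)^m$ and $\omega^1,\dots,\omega^r\in G_m$, add $\operatorname{rd}\big(\frac1r\sum_{\ell=1}^rx^{\nu,\omega^\ell}\big)$ to the list.

**Output:** the list

---

**Theorem 3** *Under assumption (4), Algorithm 1 returns a universal $\frac2{1-11\varepsilon}$-approximate Pareto set with at most*
$$(e/\varepsilon)^{m(T+r)}=m^{O(m\,\varepsilon^{-2}\ln(1/\varepsilon))}$$
*members.*

***Proof*** The size bound follows from Step 3 and $T=O(\varepsilon^{-2}\ln m)$.

Fix consistent profits and a feasible set $Y^*$, which we may assume to have $k$ items. Let $Y=\operatorname{rd}(Y^*)$, take $\mu_j$ from Lemma 2, and choose $\nu_j\in G_T$ with $\nu_j\le\mu_j$. Define
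$$v_j(\omega)=\sum_t\nu_{jt}\,\varphi_{jt}(x^{\nu,\omega},Y)\in[0,1].$$

Every probability vector $\omega^*\in\mathbb R^m$ dominates some $\omega\in G_m$. For this $\omega$, Lemma 3(a) gives
$$\sum_j\omega^*_jv_j(\omega)\ge\sum_j\omega_jv_j(\omega)\ge\tfrac12(1-\varepsilon)^2\ge\tfrac12-\varepsilon .$$
Apply the minimax theorem to the matrix $(v_j(\omega))$. It yields a distribution on $G_m$ with $\mathbb E\,v_j(\omega)\ge\frac12-\varepsilon$ for every $j$.

Draw $r$ independent samples from this distribution. By Hoeffding's inequality, the sample mean of $v_j$ is below $\frac12-2\varepsilon$ with probability at most $e^{-2r\varepsilon^2}\le m^{-2}$. Hence there are $\omega^1,\dots,\omega^r$ for which all $m$ means are at least $\frac12-2\varepsilon$.

Let $S$ be the corresponding member of the list. Concavity of $\varphi_{jt}$, inequality (7) and two applications of Lemma 1 give, for all $j$,
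$$p^j(S)\ge\frac{(1-3\varepsilon)^2(1-4\varepsilon)}{2(1+\varepsilon)}\,p^j(Y^*)\ge\frac{1-11\varepsilon}2\,p^j(Y^*). \qquad\square$$

***Remark 1*** For fixed $m$ and $\varepsilon$, Algorithm 1 runs in polynomial time. The set $Y$ enters $\varphi$ only through the $mT$ lengths $|P_{jt}(Y)|$, for which there are at most $n^{mT}$ possibilities. A given tuple of lengths imposes counting conditions on a bounded number of prefixes. Whether it occurs is therefore an integer program in bounded dimension, with one variable for each cell cut out by these prefixes, and this can be solved in polynomial time (Lenstra 1983). Step 2 then consists of linear programs of polynomial size.

### 4.1 Improvement to the optimal ratio

For odd $m$, the bound $\beta_m$ of Theorem 1 is smaller than $2^m$. To reach it, we show that two solutions can be merged with loss $\beta_m$, even if each objective prefers different solutions at different levels.

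**Lemma 4** *If $A,B\in\mathbb R^m_{\ge0}$ satisfy $\sum_jA_j\le1$ and $\sum_jB_j\le1$, then*
$$\prod_j(A_j+B_j-A_jB_j)\le\beta_m/m^m .$$

***Proof*** By continuity, assume that all entries are below $1$. Keep the values $w_j=A_j+B_j-A_jB_j$ and the sum $\sum_jA_j$ fixed. Then $B_j=1-(1-w_j)/(1-A_j)$ is a concave function of $A_j\in[0,w_j]$. So $\sum_jB_j$ is minimized at a vertex of the feasible region, where at most one index has $0<A_j<w_j$.

We may therefore assume that, apart from one index, there are $g$ indices with $A_j=w_j$ and $h$ indices with $B_j=w_j$, where $g+h=m-1$. By symmetry, let $g\ge h$. Let $u,v\le1$ be the sums of $w_j$ over these two groups. The remaining index satisfies $1-w_j=(1-A_j)(1-B_j)\ge uv$. With $0^0=1$, AM–GM gives
$$\prod_jw_j\le\frac{u^gv^h(1-uv)}{g^gh^h}\le\frac{(uv)^h(1-uv)}{g^gh^h}\le\frac1{g^g(h+1)^{h+1}} .$$
Since $g+(h+1)=m$ and $t\ln t$ is convex, the last term is at most $\beta_m/m^m$. □

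**Lemma 5** *Let $Y',Y''\in\mathcal Y$ and fix consistent profits. Let $N'_j(u)$ and $N''_j(u)$ count the items with $p^j_i>u$ in $Y'$ and in $Y''$, and put*
$$V_j=\int_0^\infty\max\{N'_j(u),N''_j(u)\}\,du .$$
*Then some $x\in X$ supported on $U=Y'\cup Y''$ satisfies $\beta_mf(x)\ge\prod_jV_j$.*

***Proof*** Let $x$ maximize $f$ among the points of $X$ supported on $U$. Then $f(x)>0$, and we may scale the objectives so that $p^j(x)=1/m$ for all $j$. Put $c_i=\sum_jp^j_i$. First-order optimality for $\ln f$ shows that any $k$ of the values $c_i$, $i\in U$, sum to at most $1$. If $\theta$ is the $k$-th largest of them, then
$$k\theta+\sum_{i\in U}(c_i-\theta)^+\le1. \tag{8}$$

Define $E_j=\sum_{i\in U}(p^j_i-\theta)^+$ and
$$A_j=E_j+\int_0^\theta N'_j,\qquad B_j=E_j+\int_0^\theta N''_j,\qquad H_j=E_j+k\theta .$$
We have $A_j=p^j(Y')+\sum_{i\in U\setminus Y'}(p^j_i-\theta)^+$ and $\sum_j(p^j_i-\theta)^+\le(c_i-\theta)^+$. Hence (8) implies $\sum_jA_j\le1$. Likewise, $\sum_jB_j\le1$ and $H_j\le1$.

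We claim that $V_j\le A_j+B_j-A_jB_j$. For $\theta=0$, this follows from $V_j\le E_j=A_j=B_j\le1$. For $\theta>0$, the functions $k-N'_j$ and $k-N''_j$ are non-decreasing with values in $[0,k]$. Chebyshev's integral inequality gives
$$
\begin{aligned}
V_j&\le H_j-\int_0^\theta\min\{k-N'_j,\,k-N''_j\}
\le H_j-\frac1k\int_0^\theta(k-N'_j)(k-N''_j)\\
&\le H_j-\frac{(H_j-A_j)(H_j-B_j)}{k\theta}
\le A_j+B_j-\frac{A_jB_j}{H_j},
\end{aligned}
$$
where the last step uses $k\theta\le H_j$. The claim follows from $H_j\le1$. Since $f(x)=m^{-m}$, Lemma 4 completes the proof. □

We use the following theorem of Bárány and Lehel (1987): *for every $d$ there is a number $b(d)$ such that every finite set $V\subset\mathbb R^d$ has a subset $V'$ of at most $b(d)$ points for which each point of $V$ lies in the closed axis-parallel box spanned by two points of $V'$.*

**Theorem 4** *Under assumption (4), there is a sorting algorithm with ratio $\beta_m(1-12\varepsilon)^{-m}$ that lists at most $m^{C(\varepsilon)m}$ candidates.*

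***Proof*** **Case 1** $m\ge1/\varepsilon$.
Since $\lceil m/2\rceil\le(m+1)/2$, we have $2^m\le\beta_m(1+\varepsilon)^m$. The claim follows from Theorem 3.

**Case 2** $m<1/\varepsilon$.
It suffices to bound the length of the list by a function of $m$ and $\varepsilon$. Apply the Bárány–Lehel theorem to the vectors $(|P_{jt}(Y)|)_{j,t}$ with $Y\in\mathcal Y$. By (5), we obtain a family $\mathcal Z\subseteq\mathcal Y$ of at most $b(mT)$ sets such that every $Y\in\mathcal Y$ has a pair $Y',Y''\in\mathcal Z$ with
$$\max\{\varphi_{jt}(Y',Y),\,\varphi_{jt}(Y'',Y)\}=1\qquad\text{for all }j,t. \tag{9}$$

For each pair in $\mathcal Z$, cut $U=Y'\cup Y''$ along each order into runs of $s=\lfloor\varepsilon d_1\rfloor\ge1$ consecutive items, the last run possibly being shorter. Classify the points $x\in X$ supported on $U$ by the integers $\lfloor x(Q)/s\rfloor$, where $Q$ ranges over the unions of initial runs of each order. Since $k/s\le2m/\varepsilon^2$, the number of classes is bounded in terms of $m$ and $\varepsilon$. We list $\operatorname{rd}(x')$ for one representative $x'$ of each class.

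If $x'$ represents $x$, then $x'(P)\ge x(P)-2s$ for every prefix $P$. It follows that
$$|\operatorname{rd}(x')\cap P|\ge(1-5\varepsilon)\,x(P). \tag{10}$$
For $x(P)\ge d_1$, this is a consequence of Lemma 1. For $x(P)<d_1$, it holds because $\operatorname{rd}(x')$ contains at least $\min\{|P|,q\}$ items of $P$.

Now fix consistent profits and an optimal $k$-set $Y^*$. Let $Y=\operatorname{rd}(Y^*)$ and choose $Y',Y''$ as in (9). By (6), every prefix satisfies $Y(P)\le(1+\varepsilon)\max\{Y'(P),Y''(P)\}$. The sets $\{i:p^j_i>u\}$ are prefixes, so integration gives $p^j(Y)\le(1+\varepsilon)V_j$.

Take $x$ from Lemma 5 and let $x'$ be its representative. By (10) and Lemma 1,
$$f(\operatorname{rd}(x'))\ge\Big(\frac{(1-5\varepsilon)(1-3\varepsilon)}{1+\varepsilon}\Big)^m\frac{\mathrm{OPT}}{\beta_m}\ge(1-9\varepsilon)^m\,\frac{\mathrm{OPT}}{\beta_m}. \qquad\square$$

For fixed $m$, assumption (4) allows $\varepsilon\to0$ as $k\to\infty$. Together with Theorem 1(a), this shows that $\beta_m$ is the exact limit.

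### 4.2 Shorter lists

We now show that the factor $\lambda^{-2}$ in Theorem 2 is correct up to a logarithm. An objective whose weights $\mu_{jt}$ are spread out is served by the single point $z^*$. For any other objective, it suffices to guess a few heavy levels.

**Theorem 5** *There is an absolute constant $C$ with the following property. If $C\le\lambda\le\sqrt{\ln m}$ and $k\ge Cm\ln m$, then some sorting algorithm has ratio $\lambda^m$ and lists at most $m^{Cm(\ln\lambda)/\lambda^2}$ candidates.*

***Proof*** Let $\varepsilon=1/20$, $\kappa=\lambda/(688e)$ and $b=\lceil T/\kappa^2\rceil$. For large $C$, assumption (4) holds and $1\le\kappa^2\le T$. Hence $b\le\min\{T,2T/\kappa^2\}$.

Consider all matrices $\nu\in\mathbb R^{m\times T}$ whose rows are probability vectors with entries in $\frac1b\mathbb Z$. For each of them, list $\operatorname{rd}\big(\frac12(z^\nu+z^*)\big)$, with the points of Lemma 3. The length is at most
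$$\binom{T+b}b^m\le\big(e(1+\kappa^2)\big)^{2mT/\kappa^2}.$$
This is the claimed bound, since $T=O(\ln m)$.

Fix consistent profits and an optimal $k$-set $Y^*$. Let $Y=\operatorname{rd}(Y^*)$ and take $\mu_j$ from Lemma 2. Let $M_j$ be the sum of the $b$ largest entries of $\mu_j$. On these levels, round $2\mu_{jt}/M_j$ down to multiples of $1/b$. The rounded values sum to at least $1$, so one of our matrices satisfies $\nu_{jt}\le2\mu_{jt}/M_j$ for all $j,t$. Put
$$\Gamma_j=\exp\sum_t\nu_{jt}\ln\varphi_{jt}(z^\nu,Y)\le1,\qquad K_j=\frac1T\sum_t\frac1{\varphi_{jt}(z^*,Y)}\ge1 .$$

**Case 1** $M_j\ge1/(2\kappa)$.
By AM–GM, $\sum_t\mu_{jt}\varphi_{jt}(z^\nu,Y)\ge M_j\Gamma_j/2\ge\Gamma_j/(4\kappa)$.

**Case 2** $M_j<1/(2\kappa)$.
The remaining levels have total weight at least $\frac12$, and each has weight at most $M_j/b\le\kappa/(2T)$. The Cauchy–Schwarz inequality on these levels gives
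$$\frac14\le\Big(\sum_t\mu_{jt}\,\varphi_{jt}(z^*,Y)\Big)\cdot\frac{\kappa K_j}2 .$$

In both cases, concavity shows that $x=\frac12(z^\nu+z^*)$ satisfies
$$\sum_t\mu_{jt}\,\varphi_{jt}(x,Y)\ge\frac{\Gamma_j}{8\kappa K_j}.$$
Lemma 3(b) gives $\prod_j\Gamma_j\ge e^{-m}$. Lemma 3(c) and AM–GM give $\prod_jK_j\le43^m$. Since $(1-3\varepsilon)^2/(1+\varepsilon)\ge\frac12$, Lemmas 1 and 2 yield
$$f(\operatorname{rd}(x))\ge(688e\kappa)^{-m}\,\mathrm{OPT}=\lambda^{-m}\,\mathrm{OPT}. \qquad\square$$

## 5 Conclusion

For two objectives, the worst case of the algorithm of Schulze et al. cannot be improved by any list of length independent of $n$. For more objectives and large capacity, the orders contain much more information than unions of prefixes use. The ratio drops from $m^m$ to $\beta_m$ in the limit, and $m^{\Theta(m)}$ candidates are necessary and sufficient for any constant loss above $2$ per objective. Our lists are too long for practical use, and we report no experiments.

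Several questions remain. Theorems 2 and 5 differ by a factor of order $\ln\lambda$ in the exponent. For $m\ge3$, we have not determined the optimal ratio at small capacities. It would also be interesting to know how the ratio falls below $\beta_m$ when the list may grow polynomially with $n$.
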